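# AIC Has Minimax Regret, up to a Constant, on Every List of Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the normal linear model we study rules that select a model from a finite list and then predict by least squares. We prove that the maximum regret of AIC, relative to the model with smallest loss, is at most 21 times that of any other rule. There is no condition on the design, the list or the sample size. With other absolute constants, the same holds for all moments of the regret, and for the mean regret of Mallows' $C_p$ with estimated variance. Relative to the model with smallest risk, it holds up to an additive multiple of the logarithm of the number of models. The proofs compare AIC with the Bayes rules for two normal priors, and they determine the minimax regret of every list up to absolute constants. For hierarchical polynomials in two variables with $p$ coefficients, it has order $\sqrt p\,(\log p)^{3/4}$.

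## 1 Introduction

This paper grows out of Mukhopadhyay and Ghosh (2003), cited below as [19]. They study nested orthogonal models in the parametric empirical Bayes (PEB) framework of George and Foster (2000). They find that, when the selected model is fitted by least squares, the AIC of Akaike (1973) predicts asymptotically as well as the Bayes rule. In their setting, improving on AIC requires better estimates, and a better penalty is not enough. One might expect this to depend on having few models, since heavier penalties are usually recommended for large lists.

Our main result is that, in a minimax sense, it holds for all lists. Call the regret of a rule its expected excess loss over the model with smallest loss. On every list of linear models, and for every sample size,

$$\text{maximum regret of AIC}\ \le\ 21\times\text{maximum regret of any selection rule}.$$

The competing rule may use a data dependent penalty, be Bayesian, be randomized, or be designed for the particular list.

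We assume normal errors, a fixed design and least squares estimates. The models need not be nested, orthogonal or correct. The comparison is between worst cases, so heavier penalties can still do much better at sparse parameters, as in Foster and George (1994) and Birgé and Massart (2007).

The proof begins with a boundary case in Section 5 of [19]. When the prior variance equals the sampling variance, which is $rc=1$ in their notation, their limiting risk is constant over the submodels of the true model. With the full model true, this prior makes all rules tie exactly, on any list. A related fact is the theorem of Kempthorne (1984) that all selection rules followed by least squares are admissible. This prior alone does not determine the minimax regret. We add a second one, which keeps the ranking of the models at a given parameter and divides their differences in risk by five.

Shibata (1981), Li (1987) and Shao (1997) prove asymptotic efficiency of AIC under conditions that limit the richness of the list. Shibata (1986) studies the minimax regret choice of a constant penalty. Kneip (1994) gives finite sample bounds for ordered families. For an arbitrary list of $M$ models with smallest risk $R^*$, Cauchois, Ali and Duchi (2021), following Tibshirani and Rosset (2019), bound the excess risk of AIC by a multiple of $\sqrt{R^*\log M}$ when $R^*\ge\log M$. See also Bellec and Zhang (2021).

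Lower bounds in this area, such as those of Rigollet and Tsybakov (2012) for selectors and of Bellec (2018) and Peng (2026) for aggregates, use specially constructed lists. They do not say what is attainable on a given list. Two results that do hold for every constraint set are close in spirit to ours. Chatterjee (2014) proves that least squares over a convex set is admissible up to a universal constant. Yang and Yuan (2026, Proposition 2.1) show that the plug-in rule attains the global minimax regret rate in Gaussian linear optimization. In our problem the candidates are themselves fitted to the data, and their risks are quadratic in the parameter.

Section 2 gives the canonical form, and Section 3 proves the main theorem and its extension to higher moments. Section 4 treats the oracle that minimizes risk. Section 5 deals with unknown variance and with other penalties.

In Section 6 we show that for hierarchical models the boundary prior of [19] is by itself least favourable up to a factor 13, and we compute some rates. Section 7 gives examples that mark the limits of the results.

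## 2 Model Selection Rules for Prediction Loss

A normal regression problem whose full design has rank $p$ reduces, in an orthonormal basis of the column space, to

$$Y=\beta+\epsilon,\qquad \beta\in\mathbb R^p,\qquad \epsilon\sim N(0,\sigma^2I).$$

We take $\sigma=1$ except in Theorem 5.1. A list consists of $M$ subspaces of $\mathbb R^p$, with orthogonal projections $P_m$ and dimensions $d_m$. Put $D=\max d_m-\min d_m$.

A rule $\hat m$ is a measurable, possibly randomized, choice of $m$ based on $Y$. AIC, denoted by $\hat m_A$, maximizes $\|P_mY\|^2-2d_m$, with ties broken in any way. The loss of model $m$, its risk and the smallest risk are

$$L_m=\|P_mY-\beta\|^2,\qquad R_m(\beta)=E_\beta L_m,\qquad R^*(\beta)=\min_mR_m(\beta).$$

As in Li (1987) and Shao (1997), our first oracle is the model with smallest loss.

**Definition.** The realized regret of a rule is $Z(\hat m)=L_{\hat m}-\min_mL_m$. Its regret is $\mathrm{Reg}(\hat m,\beta)=E_\beta Z(\hat m)$, and $\mathrm{Reg}(\hat m,\Pi)$ is the average of this under a prior $\Pi$. The minimax regret of the list is

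$$\mathcal R=\inf_{\hat m}\sup_\beta\mathrm{Reg}(\hat m,\beta).$$

If the list contains the full model then $\mathcal R\le p$. Otherwise $\mathcal R$ may be infinite, but (7) and Corollary 3.1 below remain informative.

For symmetric matrices write $\langle X,B\rangle=\operatorname{tr}(XB)$. For vectors write $x\circ y=(xy^T+yx^T)/2$ and $W(x)=xx^T-I$. Put

$$h(X)=\max_m\langle P_m,X\rangle,\qquad w(X)=h(X)+h(-X).$$

The function $h$ is convex and positively homogeneous, $w$ is a seminorm, and

$$h(X)-h(-B)\le h(X+B)\le h(X)+h(B).\tag{1}$$

Let $X_\beta=\beta\beta^T-I$. Since $P_mY-\beta=P_m\epsilon-(I-P_m)\beta$,

$$L_m=\|\beta\|^2-\langle P_m,\beta\beta^T-\epsilon\epsilon^T\rangle,\qquad R_m(\beta)=\|\beta\|^2-\langle P_m,X_\beta\rangle.\tag{2}$$

Two quantities will describe the list. Let $g,g'$ be independent $N(0,I)$ vectors. The first quantity is

$$\Gamma=2E\max_mg^TP_mg'=Eh\big(W(g)-W(g')\big).\tag{3}$$

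The two expressions agree because $W(g)-W(g')=(g+g')\circ(g-g')$, and the factors are independent $N(0,2I)$ vectors. By Jensen's inequality,

$$Eh(W(g))\le\Gamma,\qquad Eh(-W(g))\le\Gamma.\tag{4}$$

This is the standard decoupling argument, for which see de la Peña and Giné (1999). The second quantity is $\ell_\beta(a)=Ef_\beta(ag)$, where

$$f_\beta(x)=h(X_\beta+\beta\circ x)-h(X_\beta)=\max_m\big\{x^TP_m\beta-R_m(\beta)+R^*(\beta)\big\}.\tag{5}$$

Both $f_\beta$ and $\ell_\beta$ are convex and vanish at zero. By Jensen's inequality $\ell_\beta\ge0$, so $\ell_\beta$ is nondecreasing on $[0,\infty)$. We drop the subscript when $\beta$ is fixed.

The boundary prior of [19] is $\Pi_*=N(0,I)$. A parameter drawn from a prior will be written $\theta$.

**Proposition 2.1.** *Every rule satisfies $\mathrm{Reg}(\hat m,\Pi_*)=\Gamma$.*

**Proof.** Under $\Pi_*$ the vectors $g=(\theta+\epsilon)/\sqrt2$ and $g'=(\theta-\epsilon)/\sqrt2$ are independent $N(0,I)$. By (2),

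$$Z(\hat m)=h(2g\circ g')-2g^TP_{\hat m}g'.\tag{6}$$

The rule sees only $g$, so the last term has mean zero. ∎

## 3 Minimax Property of AIC

For $\beta\in\mathbb R^p$ let

$$\Pi_\beta=N\big(\beta/\sqrt5,\ \tfrac45I\big).$$

This prior does not depend on the list. By (2), the average of $R_m$ under it is $\frac15R_m(\beta)+\frac45p$.

**Theorem 3.1.** *For every list, every $\beta$ and every rule $\hat m$,*

$$\mathrm{Reg}(\hat m_A,\beta)\le\tfrac{27}2\,\mathrm{Reg}(\hat m,\Pi_*)+\tfrac{15}2\,\mathrm{Reg}(\hat m,\Pi_\beta).\tag{7}$$

*In particular $\sup_\beta\mathrm{Reg}(\hat m_A,\beta)\le21\,\mathcal R$. Moreover, with $\Lambda=\sup_\beta\ell_\beta(4)$,*

$$\tfrac1{31}(\Gamma+\Lambda)\le\mathcal R\le6\Gamma+\Lambda.\tag{8}$$

The proof rests on two propositions. The first bounds the regret of AIC by an increment of $\ell_\beta$. The second shows that every rule must pay for such an increment.

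**Proposition 3.1.** *Suppose the value of $\|P_mY\|^2-2d_m$ at $m=\tilde m$ is within $s\ge0$ of its maximum, where $s$ may be random. Then, under $\beta$,*

$$Z(\tilde m)\le f_\beta(4\epsilon)-2f_\beta(2\epsilon)+3w(W(\epsilon))+2s.\tag{9}$$

**Proposition 3.2.** *For every $\beta$ and every rule $\hat m$,*

$$\ell_\beta(4)-\ell_\beta(8/3)\le5\{\mathrm{Reg}(\hat m,\Pi_\beta)+\Gamma\}.\tag{10}$$

**Proof of Theorem 3.1.** By (9) with $s=0$, and by (4),

$$\mathrm{Reg}(\hat m_A,\beta)\le\ell(4)-2\ell(2)+6\Gamma.$$

This gives the upper bound in (8). Since $\ell$ is nonnegative and convex,

$$\ell(4)-2\ell(2)\le\ell(4)-\ell(2)\le\tfrac32\{\ell(4)-\ell(8/3)\}.$$

Now (7) follows from Propositions 3.2 and 2.1. Convexity and $\ell(0)=0$ also give

$$\ell(4)\le3\{\ell(4)-\ell(8/3)\}\le15\{\mathrm{Reg}(\hat m,\Pi_\beta)+\Gamma\}.\tag{11}$$

By Proposition 2.1, $\Gamma\le\mathcal R$. Hence $\Lambda\le30\mathcal R$, which gives the lower bound in (8). ∎

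**Proof of Proposition 3.1.** Write $W=W(\epsilon)$ and

$$H=\beta\beta^T-\epsilon\epsilon^T=X_\beta-W,\qquad A=YY^T-2I=X_\beta+2\beta\circ\epsilon+W.$$

The assumption says that $\langle P_{\tilde m},A\rangle\ge h(A)-s$. By (2),

$$\begin{aligned}Z(\tilde m)&=h(H)+\langle P_{\tilde m},2A-H\rangle-2\langle P_{\tilde m},A\rangle\\&\le h(H)+h(2A-H)-2h(A)+2s.\end{aligned}\tag{12}$$

Here $2A-H=X_\beta+4\beta\circ\epsilon+3W$. By (1) and (5),

$$\begin{aligned}h(H)&\le h(X_\beta)+h(-W),\\h(2A-H)&\le h(X_\beta)+f(4\epsilon)+3h(W),\\h(A)&\ge h(X_\beta)+f(2\epsilon)-h(-W).\end{aligned}$$

Substitution in (12) gives (9). ∎

**Proof of Proposition 3.2.** Write $\theta=(\beta+2\xi)/\sqrt5$, with $\xi\sim N(0,I)$ independent of $\epsilon$. Then

$$G:=5(\theta\theta^T-\epsilon\epsilon^T)=X_\beta+4\beta\circ\xi+4W(\xi)-5W(\epsilon),\tag{13}$$

and $5Z(\hat m)=h(G)-\langle P_{\hat m},G\rangle$. The vectors

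$$g=\frac{2\xi+\sqrt5\,\epsilon}3,\qquad g'=\frac{\sqrt5\,\xi-2\epsilon}3$$

are independent $N(0,I)$. Since $Y=(\beta+3g)/\sqrt5$, the rule sees only $g$. We have $\xi=(2g+\sqrt5g')/3$ and

$$4\xi\xi^T-5\epsilon\epsilon^T=(2\xi+\sqrt5\epsilon)\circ(2\xi-\sqrt5\epsilon)=-gg^T+4\sqrt5\,g\circ g'.$$

Therefore

$$G=\bar G+\tfrac{4\sqrt5}3(\beta+3g)\circ g',\qquad\text{where}\quad\bar G=X_\beta+\tfrac83\beta\circ g-W(g).\tag{14}$$

The term containing $g'$ has mean zero given $(g,\hat m)$. So by (1) and (4),

$$E\langle P_{\hat m},G\rangle\le Eh(\bar G)\le h(X_\beta)+\ell(8/3)+\Gamma.$$

On the other hand, apply Jensen's inequality to $\epsilon$ in (13), and then use (1) and (4). This gives

$$Eh(G)\ge Eh\big(X_\beta+4\beta\circ\xi+4W(\xi)\big)\ge h(X_\beta)+\ell(4)-4\Gamma.$$

Subtracting the two bounds proves (10). ∎

Inequality (7) also transfers oracle inequalities from any rule to AIC.

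**Corollary 3.1.** *Let $\psi$ be concave and nondecreasing. If some rule has $\mathrm{Reg}(\hat m,\beta)\le\psi(R^*(\beta))$ for all $\beta$, then*

$$\mathrm{Reg}(\hat m_A,\beta)\le21\,\psi\big(\max\{R^*(\beta),p\}\big)\quad\text{for all }\beta.$$

**Proof.** The mean of $R^*$ is at most $p$ under $\Pi_*$, and at most $\frac15R^*(\beta)+\frac45p$ under $\Pi_\beta$. Apply Jensen's inequality in (7). ∎

Thus, along any sequence of lists, if some rule has regret $o(R^*+p)$ uniformly in $\beta$, then so has AIC.

**Remark 3.1.** The theorem has an empirical Bayes form. If $\beta\sim N(0,K)$, the mixture of the priors $\Pi_\beta$ is $N(0,(K+4I)/5)$. Integrating (7) shows that, for each $k\ge1$, AIC is minimax within the factor 21 over the priors $N(0,K)$ with $0\le K\le kI$.

We next consider large values of the realized regret. Let $\Phi$ be convex and nondecreasing on $[0,\infty)$, with $\Phi(0)=0$ and $\Phi(1)=1$. Put

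$$\|U\|_\Phi=\inf\{t>0:E\Phi(|U|/t)\le1\}.$$

These norms include the $L^k$ norms and the exponential moment norms. They satisfy $\|1\|_\Phi=1$ and $E|U|\le\|U\|_\Phi$, and conditional expectation does not increase them. A second subscript indicates the parameter.

**Theorem 3.2.** *For every list, every such $\Phi$ and every rule $\hat m$,*

$$\sup_\beta\|Z(\hat m_A)\|_{\Phi,\beta}\le250\,\sup_\beta\|Z(\hat m)\|_{\Phi,\beta}.$$

**Proof.** Let $\kappa$ be the supremum on the right, and write $Z=Z(\hat m)$. Then $\|Z\|_\Phi\le\kappa$ under every prior. Fix $\beta$. By Proposition 2.1 and (11), $\ell(4)\le30\kappa$.

Let $m^*$ minimize $R_m(\beta)$, and replace every $P_m$ by $P_m-P_{m^*}$ in the matrix formulas above. This changes $h$ and $f$ by linear functions. It leaves the regrets, $w$, $\ell$ and the right side of (9) unchanged. We may therefore assume that $0\le h\le w$, $h(X_\beta)=0$ and $f\ge0$.

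Under $\Pi_*$, replace $g'$ by $-g'$ in (6), keeping $g$ and $\hat m$ fixed. This gives a variable $Z^-$ with the same law as $Z$, and $Z+Z^-=w(2g\circ g')$. Hence, as in (3) and (4),

$$\|w(W(g))\|_\Phi\le\|w(W(g)-W(g'))\|_\Phi\le2\kappa.\tag{15}$$

Under $\Pi_\beta$, make the same change of sign in (14). This gives $G^-$ and $Z^-$ with the same laws as $G$ and $Z$, and

$$5(Z+Z^-)=h(G)+h(G^-)-2\langle P_{\hat m},\bar G\rangle\ge h(G)-2h(\bar G).$$

By (1), (13) and (14), it follows that $f(4\xi)-2f(\frac83g)\le J$, where

$$J=5(Z+Z^-)+4w\big(W(\xi)-W(\epsilon)\big)+w(W(\epsilon))+2w(W(g)).$$

By (15), $\|J\|_\Phi\le24\kappa$.

The vector $\frac83g$ is the midpoint of $\frac{32}9\xi$ and $\frac{16\sqrt5}9\epsilon$, and $16\sqrt5/9<4$. Using convexity of $f$ and conditioning on $\xi$, we get

$$f(4\xi)-f(\tfrac{32}9\xi)\le E(J\mid\xi)+\ell(4).$$

The function $a\mapsto f(a\xi)$ is convex and nondecreasing on $[0,\infty)$, so

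$$0\le f(4\xi)-f(2\xi)\le\tfrac92\{f(4\xi)-f(\tfrac{32}9\xi)\}.$$

Thus $\|f(4\xi)-f(2\xi)\|_\Phi\le\frac92(24+30)\kappa=243\kappa$. Since $f\ge0$, (9) and (15) give $\|Z(\hat m_A)\|_{\Phi,\beta}\le249\kappa$. ∎

**Remark 3.2.** After (2), the proofs of Theorems 3.1 and 3.2 use only the symmetry of the matrices $P_m$. Suppose the errors have a known nonsingular covariance $\Sigma$. Applying the proofs to $\Sigma^{-1/2}Y$ and the matrices $\Sigma^{1/2}P_m\Sigma^{1/2}$ gives the same factors 21 and 250 for the criterion $\|P_mY\|^2-2\operatorname{tr}(P_m\Sigma)$.

## 4 The Risk Oracle

The oracle of Shibata (1981) minimizes risk. The corresponding excess is

$$\mathrm{Ex}(\hat m,\beta)=E_\beta L_{\hat m}-R^*(\beta).$$

**Theorem 4.1.** *For every list of $M$ models and every rule $\hat m$,*

$$\sup_\beta\mathrm{Ex}(\hat m_A,\beta)\le\sup_\beta\mathrm{Reg}(\hat m_A,\beta)\le197\sup_\beta\mathrm{Ex}(\hat m,\beta)+336\log M.$$

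For this oracle the prior $\Pi_*$ yields only the one-sided quantity $\Gamma_+=Eh(W(g))$, which can be much smaller than $\Gamma$. We therefore need a converse to (4).

**Proposition 4.1.** *For every list of $M$ models, $\Gamma\le9\Gamma_++16\log M$.*

**Proof of Theorem 4.1.** By (2), Jensen's inequality, (1) and (4), every rule satisfies

$$\mathrm{Reg}(\hat m,\beta)-\mathrm{Ex}(\hat m,\beta)=Eh(X_\beta-W(\epsilon))-h(X_\beta)\in[0,\Gamma].$$

Let $e=\sup_\beta\mathrm{Ex}(\hat m,\beta)$. As in Proposition 2.1, the average of $\mathrm{Ex}(\hat m,\theta)$ under $\Pi_*$ is $Eh(X_\theta)=\Gamma_+$. So $0\le\Gamma_+\le e$. By (7) and Proposition 4.1,

$$\mathrm{Reg}(\hat m_A,\beta)\le\tfrac{27}2\Gamma+\tfrac{15}2(e+\Gamma)\le197e+336\log M.\qquad∎$$

**Proof of Proposition 4.1.** Let $x,x',z$ be independent $N(0,I)$ vectors, and put $g=(2\sqrt2x+z)/3$. Then $9W(g)=8W(x)+4\sqrt2\,x\circ z+W(z)$. By (1) and (4),

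$$Eh\big(8W(x)+4\sqrt2\,x\circ z\big)\le9\Gamma_++\Gamma.\tag{16}$$

We shall replace $x$ by $x'$ in the cross term. Put

$$\delta=\max_{m,l}\big\{\|(P_m-P_l)x'\|-\|(P_m-P_l)x\|\big\}\ge0.$$

The operator norm of $P_m-P_l$ is at most one. So each variable in braces has mean zero and is a $\sqrt2$-Lipschitz function of $(x,x')$. Gaussian concentration gives $E\delta\le2\sqrt{2\log M}$.

Let $\zeta_m$ be further independent $N(0,1)$ variables, and define

$$\begin{aligned}U_m&=8\langle P_m,W(x)\rangle+4z^TP_mx',\\U'_m&=8\langle P_m,W(x)\rangle+4\sqrt2\,z^TP_mx+4\delta\zeta_m.\end{aligned}$$

Given $(x,x')$, these are normal vectors with equal means. The increments of $U$ have variances no larger than those of $U'$, because

$$16\|(P_m-P_l)x'\|^2\le32\|(P_m-P_l)x\|^2+32\delta^2.$$

Under these two conditions the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3) gives $E\max U_m\le E\max U'_m$.

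Jensen's inequality in $x$ gives $E\max U_m\ge4Eh(x'\circ z)=2\Gamma$. By (16),

$$E\max U'_m\le9\Gamma_++\Gamma+4\sqrt{2\log M}\,E\delta\le9\Gamma_++\Gamma+16\log M.$$

Combining the three inequalities proves the proposition. ∎

**Remark 4.1.** The $L^1$ and $L^2$ norms of a Gaussian quadratic form are comparable. Hence, for an absolute constant $c_0>0$ and all $m,l$,

$$\Gamma_+\ge\tfrac12E|\langle P_m-P_l,W(g)\rangle|\ge c_0\{\operatorname{tr}(P_m-P_l)^2\}^{1/2}\ge c_0|d_m-d_l|^{1/2}.$$

So every rule has maximum excess at least $c_0\sqrt D$. The term $\log M$ can therefore be absorbed whenever $\log M=O(\sqrt D)$. Section 7 shows that it cannot be dropped in general.

## 5 Estimation of $\sigma^2$ and Other Penalties

Now let $\sigma$ be unknown. Suppose we also observe $\hat\sigma^2\sim\sigma^2\chi^2_\nu/\nu$, independent of $Y$. In regression this is the residual mean square of the full model. The $C_p$ rule $\hat m_C$ of Mallows (1973) maximizes $\|P_mY\|^2-2\hat\sigma^2d_m$. Let

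$$\mathcal R_\nu=\inf_{\hat m}\sup_{\beta,\sigma}\sigma^{-2}E_{\beta,\sigma}Z(\hat m),$$

where rules may now depend on $(Y,\hat\sigma^2)$. Consistency of $\hat\sigma^2$ is not needed in the next result.

**Theorem 5.1.** *For every list and every $\nu\ge1$,*

$$\max\Big\{\mathcal R,\frac D{4\sqrt\nu}\Big\}\le\mathcal R_\nu\le\sup_{\beta,\sigma}\sigma^{-2}E_{\beta,\sigma}Z(\hat m_C)\le21\mathcal R+\frac{6D}{\sqrt\nu}.$$

*In particular, $C_p$ is minimax within a factor 45.*

**Proof.** Let $\hat m_\lambda$ maximize $\|P_mY\|^2-\lambda d_m$, where $\lambda$ may be random. When $\sigma=1$, Proposition 3.1 applies with $s=|\lambda-2|D$. The proof of Theorem 3.1 then gives

$$\mathrm{Reg}(\hat m_\lambda,\beta)\le21\mathcal R+2D\,E|\lambda-2|.\tag{17}$$

For $C_p$ we may take $\sigma=1$ by scale invariance. Then $\lambda=2\hat\sigma^2$ and $E|\lambda-2|\le2\sqrt{2/\nu}$, which proves the upper bound.

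A rule that knows $\sigma=1$ can simulate $\hat\sigma^2$, so $\mathcal R_\nu\ge\mathcal R$. For the other lower bound, put $t=1/(2\sqrt\nu)$ and consider the two hypotheses

$$\sigma^2=1\pm t,\qquad\theta\sim N(0,(1\mp t)I).$$

Under both, $Y\sim N(0,2I)$ independently of $\hat\sigma^2$. The posterior mean of $\theta\theta^T-\epsilon\epsilon^T=Y\circ(2\theta-Y)$ is $\mp tYY^T$. By (2) and Jensen's inequality, the posterior regrets of choosing $m$ are at least

$$t\big\{\|P_mY\|^2-\min_l\|P_lY\|^2\big\}\qquad\text{and}\qquad t\big\{\max_l\|P_lY\|^2-\|P_mY\|^2\big\},$$

respectively. Their sum does not depend on $m$ and has mean at least $2tD$.

The two densities $q_\pm$ of $\hat\sigma^2$ have Hellinger affinity $(1-t^2)^{\nu/4}$. Their total variation distance is therefore at most

$$\{1-(1-t^2)^{\nu/2}\}^{1/2}\le t\sqrt\nu=\tfrac12.$$

Integrating against $\min(q_+,q_-)$ shows that the two Bayes regrets of any rule sum to at least $tD$. The two values of $\sigma^2$ sum to 2, so $\mathcal R_\nu\ge tD/2$. ∎

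The coefficient 2 in AIC is essential to these results.

**Proposition 5.1.** *Let $\sigma=1$. For every list and every constant $\lambda\ge0$,*

$$\sup_\beta\mathrm{Reg}(\hat m_\lambda,\beta)\ge\tfrac12|\lambda-2|D-\lambda\Gamma.$$

**Proof.** Use the prior $N(0,cI)$ with $c=\lambda/2$. Write $Y=\sqrt{1+c}\,g$ and $W=W(g)$. The posterior mean of $\|\theta\|^2-L_m$ is

$$\gamma_m=(c-1)\{d_m+\langle P_m,W\rangle\},$$

whereas the rule maximizes $-(c-1)d_m+(1+c)\langle P_m,W\rangle$. Let $l$ minimize $(c-1)d_m$, and let $l'$ maximize it. Comparing the criterion at $\hat m_\lambda$ and at $l$ gives

$$\gamma_{\hat m_\lambda}\le(c-1)d_l+2c\,h(W)-(1+c)\langle P_l,W\rangle.$$

The Bayes regret is at least $E\gamma_{l'}-E\gamma_{\hat m_\lambda}$. By (4), this is at least $|c-1|D-2c\Gamma$. ∎

## 6 Hierarchical Models

In this section the design is orthogonal. The coordinates are indexed by a set $T$ with a reflexive and transitive relation $\preceq$. The models are all lower sets $S\subset T$, that is, all sets for which $i\in S$ and $j\preceq i$ imply $j\in S$. We call such a list hierarchical. Examples are nested models, all subsets, pruned wavelet trees and hierarchical models for a balanced factorial experiment.

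For a vector $x$ write $x(S)=\sum_{i\in S}x_i$. Only the diagonal of a matrix now matters, so we write $h(x)=\max_Sx(S)$. Then $\Gamma=Eh(\eta)$, where $\eta_i=2g_ig'_i$.

**Theorem 6.1.** *For every hierarchical list,*

$$\Gamma\le\mathcal R\le\sup_\beta\mathrm{Reg}(\hat m_A,\beta)\le13\,\Gamma.$$

**Proof.** Only the last inequality needs proof. Let $Q_t$ be the law of $4\chi^2_{2N}$, where $N$ is Poisson with mean $t/8$. It is a law on $[0,\infty)$ with mean $t$, and $Q_t*Q_u=Q_{t+u}$.

Put $b_i=\beta_i^2$. By the Poisson representation of the noncentral chi-square law, $(\beta_i+2\epsilon_i)^2$ is distributed as $V_i+4z_i^2$. Here $V_i\sim Q_{b_i}$ and $z_i\sim N(0,1)$, all independent. The diagonal entries of $2A-H$ in (12) are

$$\{(\beta_i+2\epsilon_i)^2-5\}-(\epsilon_i^2-1).$$

By (1) and (4), $Eh(2A-H)\le Eh(V-1)+5\Gamma$. Also $Eh(H)\le h(b-1)+\Gamma$ and $Eh(A)\ge h(b-1)$. So (12) gives

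$$\mathrm{Reg}(\hat m_A,\beta)\le6\Gamma+Eh(V-1)-h(b-1).\tag{18}$$

We claim that the last difference is largest when every $b_i=1$. That is, for independent $V'_i\sim Q_1$,

$$Eh(V-1)-h(b-1)\le Eh(V'-1).\tag{19}$$

We prove this by a monotone coupling of the kind introduced by Strassen (1965). The tool is the supply and demand theorem of Gale (1957) for a finite bipartite graph with nonnegative vertex weights. Suppose each set of vertices on the first side weighs no more than its set of neighbours. Then there is a nonnegative flow on the edges whose totals equal the weights on the first side and do not exceed them on the second.

Let $S^*$ be a lower set maximizing $b(S)-|S|$.

For $F\subset T\setminus S^*$, let $F^\downarrow$ consist of the $j\notin S^*$ with $j\preceq i$ for some $i\in F$. Since $S^*\cup F^\downarrow$ is a lower set, $b(F)\le b(F^\downarrow)\le|F^\downarrow|$. Hence there are $t_{ij}\ge0$, for $i,j\notin S^*$, vanishing unless $j\preceq i$, with

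$$\sum_jt_{ij}=b_i,\qquad\sum_it_{ij}\le1.$$

For $F\subset S^*$, let $F^\uparrow$ consist of the $i\in S^*$ with $j\preceq i$ for some $j\in F$. Since $S^*\setminus F^\uparrow$ is a lower set, $|F|\le|F^\uparrow|\le b(F^\uparrow)$. Hence there are $t_{ij}\ge0$, for $i,j\in S^*$, vanishing unless $j\preceq i$, with

$$\sum_jt_{ij}\le b_i,\qquad\sum_it_{ij}=1.$$

Set the remaining $t_{ij}$ to zero, and take independent $V_{ij}\sim Q_{t_{ij}}$. Let $V_i$ be the sum of row $i$, and let $V'_j$ be the sum of column $j$. Where the total of the $t_{ij}$ falls short of $b_i$ or of 1 by an amount $u$, add a further independent variable with law $Q_u$. Such additions to $V_i$ occur only inside $S^*$, and additions to $V'_j$ occur only outside $S^*$. The vectors $V$ and $V'$ then have the required laws.

Let $S$ be any lower set, and suppose $t_{ij}>0$. If $i\in S\setminus S^*$ then $j\in S\setminus S^*$. If $j\in S^*\setminus S$ then $i\in S^*\setminus S$. Therefore

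$$V(S\setminus S^*)\le V'(S\setminus S^*),\qquad V(S^*\setminus S)\ge V'(S^*\setminus S).$$

It follows that

$$(V-1)(S)-(V-1)(S^*)\le(V'-1)(S)-(V'-1)(S^*).$$

Maximizing over $S$ and taking expectations proves (19).

Finally, $V'_i-1+4(z_i^2-1)$ is distributed as $4g_i+4(g_i^2-1)$. Jensen's inequality and (4) give $Eh(V'-1)\le4Eh(g)+4\Gamma$. Since $\eta_i$ is distributed as $2g_i|g'_i|$, Jensen's inequality also gives $\Gamma\ge2\sqrt{2/\pi}\,Eh(g)$. The right side of (18) is thus at most $(10+\sqrt{2\pi})\Gamma\le13\Gamma$. ∎

The motivating example in [19] is an orthogonal polynomial of unknown degree. Its analogue in two variables has $T=\{0,\dots,n-1\}^2$ with the coordinatewise order, so that a term can enter only with all the terms below it. We write $\asymp$ for equality up to absolute constant factors.

**Corollary 6.1.** *(a) For any nested list and any design, $\mathcal R\asymp\sqrt D$.*

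*(b) For hierarchical polynomials in two variables with $p=n^2\ge4$ coefficients, $\mathcal R\asymp\sqrt p\,(\log p)^{3/4}$.*

*In both cases AIC attains this order.*

**Proof.** (a) Orthogonalize along the nested sequence, and discard the coordinates that belong to all the models or to none. The list becomes hierarchical. Then $\Gamma$ lies between $E(\eta_1+\dots+\eta_D)^+$ and $E\max_{0\le k\le D}(\eta_1+\dots+\eta_k)$. Both have order $\sqrt D$, by comparison of moments and Doob's inequality.

(b) Place $k$ plus points and $k$ minus points independently and uniformly in the unit square. Let $u_k$ be the largest excess of plus over minus points in a lower set of the square. By Hall's theorem, $u_k$ is the number of plus points left over in a maximum up-right matching. This number has order $\sqrt k(\log k)^{3/4}$ with probability tending to one; see Shor (1986), Rhee and Talagrand (1988), and Leighton and Shor (1989). Moving one point changes $u_k$ by at most one, so its variance is at most $k$ by the Efron–Stein inequality. Hence

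$$Eu_k\asymp\sqrt k\,(\log k)^{3/4},\qquad k\ge2.\tag{20}$$

Let $\omega(q)=Eh(N-N')$, where all the $N_i,N'_i$ are independent Poisson variables with mean $q\le1$. Regard them as the counts of two Poisson processes in the $p$ cells of the square. Replacing the Poisson numbers of points by $\lceil qp\rceil$ changes the expected largest excess by at most $2(\sqrt{qp}+1)$. Lower sets of cells are lower sets of the square. So (20), together with the trivial bound $\omega(q)\le qp$ when $qp\le2$, gives

$$\omega(q)\le C\sqrt{qp}\,(\log p)^{3/4}.\tag{21}$$

Conversely, a lower set of the square that meets cell $i+(1,1)$ contains cell $i$. Let $S$ be the set of cells that it contains. Its excess is at most

$$\sum_{i\in S}(N_{i+(1,1)}-N'_i)$$

plus the number of plus points in the first row and column. Here the array $N$ is extended beyond the square by independent copies. At $q=1$ the expected largest excess is therefore at most $\omega(1)+2n$. With (20) and (21), this shows that $\omega(1)\asymp\sqrt p(\log p)^{3/4}$.

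It remains to compare $\omega$ with $\Gamma$. We use the contraction principle (Ledoux and Talagrand, 1991, Lemma 4.6). If $x$ and $y$ have independent symmetric coordinates, $K\ge1$, and $P(|x_i|>t)\le KP(|y_i|>t)$ for all $i$ and $t>0$, then $Ew(x)\le KEw(y)$ for any seminorm $w$. For such vectors $Eh=\frac12Ew$.

Poisson tails are lighter than those of $\eta_i$, so $\omega(1)\le K\Gamma$ for an absolute constant $K$. In the other direction, write

$$\eta_i=\int_0^\infty\operatorname{sign}(\eta_i)\,1\{|\eta_i|>t\}\,dt.$$

At Poisson mean $q\le1$ we have $P(N_i\ne N'_i)\ge2qe^{-2q}\ge q/4$. Subadditivity, the contraction principle and (21) now give

$$\Gamma\le4\int_0^\infty\omega\big(P(|\eta_1|>t)\big)\,dt\le C'\sqrt p\,(\log p)^{3/4}.$$

Theorem 6.1 completes the proof. ∎

**Remark 6.1.** In case (b), $M=\binom{2n}n$, so $\log M\asymp\sqrt p$. The general bound $\sqrt{R^*\log M}$ quoted in Section 1 gives only $p^{3/4}$ in the worst case. Since $\log M=o(\mathcal R)$, Theorem 4.1 shows that $\sqrt p(\log p)^{3/4}$ is also the minimax rate for the risk oracle.

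## 7 Examples and Discussion

For the nested list of [19], AIC has maximum regret of order $\sqrt p$, and no PEB rule followed by least squares can improve on this order. By (17) and Proposition 5.1, a constant penalty attains it if and only if $\lambda=2+O(p^{-1/2})$. For large $p$, the maximum regret of BIC is at least a multiple of $p\log p$.

Our first example shows that the second prior is needed. Take $p=2n$, and let the list consist of the full model and the $n$ sets $\{1,\dots,n\}\setminus\{i\}$. Then

$$\Gamma\le E|\eta_{n+1}+\dots+\eta_{2n}|+E\max_{i\le n}|\eta_i|=O(\sqrt n).$$

Let $\beta_i=\sqrt n$ for $i\le n$, and $\beta_i=0$ otherwise. The $n$ smaller models all have the smallest risk, so $\ell_\beta(4)\ge4\sqrt n\,E\max_{i\le n}g_i$. By (8), $\mathcal R/\Gamma\to\infty$.

The second example shows that Theorem 4.1 needs an additive term. Let the list consist of the full model and the $p$ models that omit one coordinate. Always choosing the full model gives $\mathrm{Ex}\le1$. Now let every $\beta_i$ equal $a=1+\sqrt{2\log p}$, so that the full model has the smallest risk. Then $\min_iY_i\to1$ in probability, and with probability tending to one AIC omits the minimizing coordinate. Omitting coordinate $i$ raises the loss by $Y_i(2a-Y_i)$, and AIC does so only if $Y_i^2\le2$. By bounded convergence, $\mathrm{Ex}(\hat m_A,\beta)\sim2a\to\infty$. We do not know whether $\log M$ is the best order for the additive term.

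The third example relates our results to the known failure of AIC on large lists. For all subsets of $p$ orthogonal variables, $\Gamma=2p/\pi$. At $\beta=0$ the regret of AIC is $pP(\chi^2_3>2)\approx0.57p$, while the penalty $\lambda=2\log p$ has regret $O(\sqrt{\log p})$. But every rule has regret at least $2p/\pi$ somewhere, and the heavier penalty has regret of order $p\log p$ when all $\beta_i^2=\log p$. Its gain at sparse parameters thus costs a logarithmic factor in the worst case. Our theorems do not say that AIC adapts to sparsity.

The restriction to a single least squares fit is also essential. Suitable averages of the fits have excess risk $O(\log M)$, by Leung and Barron (2006). By Remark 4.1, every selection rule has maximum excess at least $c_0\sqrt D$. The conclusion of [19] therefore extends, in minimax form, to all lists of linear models: to reduce the maximum regret of AIC by more than a constant factor, one must change the estimates.

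We have not tried to optimize the constants. The best constant in Theorem 3.1, and the corresponding theory for a given non-normal error law, remain open.
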